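\documentclass[12pt]{article}
\usepackage[a4paper,total={6.7in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\bt}{\mathbf t}
\newcommand{\eps}{\varepsilon}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Longest arcs of flat sub-Lorentzian structures\\ on Martinet, Engel and Cartan distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The seven flat sub-Lorentzian structures on the Martinet, Engel and Cartan distributions are considered, with an arbitrary initial point. For each of them we find the cut time, the cut locus and all optimal trajectories of positive length. In the three Martinet cases we also find the attainable sets and the optimal trajectories of zero length. For the three structures that have timelike abnormal trajectories, no sphere of positive radius is subanalytic. This answers a question of Yu.~L.~Sachkov.
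\end{abstract}

\tableofcontents

\section{Introduction}

A sub-Lorentzian structure is a distribution with a Lorentzian metric and a time orientation. Its basic optimal control problem asks for the longest future directed horizontal curve between two points. There are general results on existence of such curves \cite{LP} and on extremals \cite{Pod}, but the curves themselves are known for few structures. The first example was the Heisenberg group \cite{SS}.

The next examples have step 3. Attainable sets on distributions of Martinet and Engel type were studied by M.~Grochowski \cite{GrM,GrE}. The work closest to ours is \cite{S}, where Yu.~L.~Sachkov constructed the optimal synthesis for two flat structures on the Martinet distribution, with the initial point on the Martinet plane. He left open whether the sphere of the first structure is subanalytic. On the Engel group, extremals were computed in \cite{CHSY,AHSY}. In \cite{AHSY} the cut time was estimated from above, and its exact value remained a conjecture. We know of no sub-Lorentzian cut time result for the Cartan group. The corresponding sub-Riemannian cut times were found in \cite{ABCK,AS,AH}.

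The aim of this paper is to extend the synthesis of \cite{S} to all initial points and to all flat structures on the Martinet, Engel and Cartan distributions. These include a third Martinet structure, whose abnormal direction is lightlike. It turns out that a normal extremal loses optimality only if its projection to the Minkowski plane oscillates about a timelike line. This happens after half a period in the Martinet case and after one period in the Engel case. In the Cartan case it happens at an explicit instant between one and one and a half periods. We describe the cut locus and count the optimal trajectories to every point at positive distance. Trajectories to points at zero distance are listed for the Martinet structures only. We also answer the question on subanalyticity in the negative.

The proofs in \cite{S,AS,AH} rest on estimates of the Jacobian of the exponential mapping and on its properness. We argue differently. At the expected cut points, a short initial piece of a curve can be moved to its end without changing the length. This symmetry reduces optimality to monotonicity of one function of one variable. In the Cartan case the symmetry is a Lorentzian version of the bicycle correspondence, known in Euclidean geometry from the theory of tire tracks and floating bodies \cite{Au,BLPT,We}. The reflections that bound the cut time from above are those of \cite{Sdido,AHSY}. The use of exponentially small terms to disprove subanalyticity of a sphere comes from \cite{ABCK}.

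The paper is organized as follows. Section~\ref{sec:prob} states the problems and treats existence and attainable sets. Extremals are described in Section~\ref{sec:extr}, and their optimality in Section~\ref{sec:opt} (Theorem~\ref{th:cut}). Section~\ref{sec:synth} contains the main result, the optimal synthesis (Theorem~\ref{th:synth}). Spheres are studied in Section~\ref{sec:sphere} (Theorem~\ref{th:sphere}). In Section~\ref{sec:concl} we compare the seven problems.

\section{Flat sub-Lorentzian problems}\label{sec:prob}

\subsection{Problem statement}

Consider the Minkowski plane $\R^2_{x,y}$ with $|v|^2=v_y^2-v_x^2$ and the future cone $v_y\ge|v_x|$. A \emph{motion} is a composition of a translation and a hyperbolic rotation. With an affine function $f$ we associate a polynomial $\Phi_f$:
\begin{equation}\label{f}
f=a+by+cx,\qquad \Phi_f=ax+bxy+cx^2/2,\qquad d(\Phi_f\,dy)=f\,dx\wedge dy .
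\end{equation}
Let $F$ be one of the following spaces of affine functions, with the indicated basis $f_1,\dots,f_n$:
\[
\begin{array}{llll}
n=1\ \text{(Martinet):}& \spann(x),&\spann(y),&\spann(x+y);\\
n=2\ \text{(Engel):}& \spann(1,x),&\spann(1,y),&\spann(1,x+y);\\
n=3\ \text{(Cartan):}& \spann(1,x,y).
\end{array}
\]
On $M=\R^{2+n}$ with coordinates $(x,y,z^1,\dots,z^n)$ put $X_1=\partial_x$, $X_2=\partial_y+\sum_i\Phi_{f_i}\partial_{z^i}$. For arbitrary $q_0,q_1\in M$ we study the problem
\begin{align}
&\dot q=u_1X_1+u_2X_2,\qquad u_2\ge|u_1|,\qquad q(0)=q_0,\quad q(t_1)=q_1,\label{p1}\\
&l=\int_0^{t_1}\sqrt{u_2^2-u_1^2}\,dt\to\max.\label{p2}
\end{align}
Denote by $\A$ the attainable set from $q_0$. The distance $d(q_1)$ is the supremum of $l$ if $q_1\in\A$, and is zero otherwise. Trajectories are considered up to reparametrization.

A structure on one of the three distributions is called flat if its metric has constant coefficients in the standard nilpotent frame. For the Engel and Cartan groups this means left invariance. Our list contains all flat structures. Indeed, the standard frames correspond to the first column of the list. A linear change of $(x,y)$ normalizes the metric and the time orientation, and takes the function $x$ to a multiple of $x$, $y$ or $x+y$. A change of polynomial primitives of the forms $f\,dx\wedge dy$ amounts to a polynomial change of the coordinates $z^i$. The first and the second problems of \cite{S} are the cases $F=\spann(x)$ and $F=\spann(y)$ with $q_0=0$.

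A trajectory from $q_0$ is determined by its projection to the plane, which we call simply a \emph{curve}. A curve is the graph of a 1-Lipschitz function $x(y)$, $y\in[y_0,y_1]$. We write $x_i=x(y_i)$. The length is $l=\int\sqrt{1-x'^2}\,dy$.

Two curves are \emph{equivalent} if they have the same ends and the same integrals $\int\Phi_f\,dy$ for all $f\in F$. A trajectory is optimal iff its curve is the longest in its equivalence class. By \eqref{f} and Stokes' formula, equivalence is respected by motions, homotheties and the reflection $x\mapsto-x$, if $F$ is transformed together with the curves.

\subsection{Attainable sets and existence of optimal trajectories}

Curves in a bounded part of the plane form a precompact family for uniform convergence. The integrals $\int\Phi_f\,dy$ are continuous under this convergence. The length is upper semicontinuous, since its integrand is concave in $x'$. This gives the following standard fact, cf.~\cite{LP}.

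\begin{lemma}\label{lem:exist}
The set $\A$ is closed, each of its points is reached by an optimal trajectory, and $d$ is upper semicontinuous.
\end{lemma}

\begin{proposition}\label{prop:att}
Let $n=1$, $q_i=(x_i,y_i,z_i)$, $T=y_1-y_0$. Then $q_1\in\A$ iff $T\ge|x_1-x_0|$ and $z_-\le z_1-z_0\le z_+$, where $z_\pm$ are the values of $\int\Phi_{f_1}dy$ on the following curves. No other curves with the same ends give these values.
\begin{itemize}
\item[$(1)$] $F=\spann(x)$. For $z_+$: a broken line with slope $\sigma$ followed by slope $-\sigma$, where $\sigma=\pm1$, $\sigma(x_0+x_1)\ge0$. For $z_-$: the curve with
\begin{equation}\label{low}
|x(y)|=\max\bigl(|x_0|-(y-y_0),\ 0,\ |x_1|-(y_1-y)\bigr).
\end{equation}
Thus
\[
z_+=\frac{(T+|x_0+x_1|)^3}{24}-\frac{|x_0^3+x_1^3|}{6},\qquad
z_-=\frac{|x_0|^3+|x_1|^3}{6}-\frac{\max(|x_0|+|x_1|-T,0)^3}{24}.
\]
\item[$(2)$] $F=\spann(y)$. For $z_\pm$: the curve with $x'=\mp\sgn(y^2-\varrho_\pm)$, where $\varrho_\pm\ge0$ is chosen so that $x(y_1)=x_1$.
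\item[$(3)$] $F=\spann(x+y)$. Put $\alpha=y+x$, $\beta=y-x$. For $z_+$ (resp.\ $z_-$): the curves along which $\beta$ grows only where $\alpha^2$ takes its maximal (resp.\ minimal) value on $[\alpha_0,\alpha_1]$.
\end{itemize}
\end{proposition}

\begin{proof}
The functions $x(y)$ with given ends form a convex compact set, so the values of $z_1-z_0$ fill a segment. We find its ends.

(1) The right-hand side of \eqref{low} bounds $|x|$ from below on every curve. This gives $z_-$.

For $z_+$ we may assume $x_0+x_1\ge0$. Prolong the curve with slope $-1$ until $x=-x_0$. The new function is defined on an interval of length $2m=T+x_0+x_1$ and has a zero. Its modulus is a 1-Lipschitz function on the circle of length $2m$, so it does not exceed the distance to that zero. Hence $\int x^2dy\le2m^3/3$ on the prolonged curve. Equality holds for the indicated broken lines. Conversely, equality forces $|x|=m$ at some point. This happens on the original curve, since $|x|\le\max(|x_0|,|x_1|)$ on the added segment. Only the indicated broken lines reach this value.

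(2) For any $\varrho$, the increment of $z$ is $-\frac12\int x'(y^2-\varrho)\,dy$ plus a function of the ends.

(3) The increment of $z$ is $\frac14\int\alpha^2d\beta$ plus a function of the ends, and both $\alpha$ and $\beta$ are nondecreasing along a curve.
\end{proof}

\section{Extremal trajectories}\label{sec:extr}

\subsection{Pontryagin maximum principle}

A \emph{normal extremal} is an arclength parametrized curve such that
\begin{equation}\label{ham}
\dot x=\sinh\psi,\qquad\dot y=\cosh\psi,\qquad\dot\psi=-f(x,y)
\end{equation}
for some $f\in F$. It is real-analytic. If it is not straight, then any of its arcs determines $f$.

A \emph{singular curve} consists of a timelike segment of positive length on the zero line of some $f\in F\setminus\{0\}$, with at most one lightlike segment before it and at most one after it. Singular curves exist iff $x\in F$. A normal extremal is \emph{regular} if it is not a singular curve, that is, if no $f\in F\setminus\{0\}$ vanishes identically on it.

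\begin{lemma}\label{lem:pmp}
An optimal curve of positive length is a normal extremal or a singular curve.
\end{lemma}

\begin{proof}
Apply the Pontryagin maximum principle \cite{AgS} with time $y$ and control $x'\in[-1,1]$. It gives $\nu\in\{0,1\}$, a function $f\in F$ formed by the constant multipliers of the $z^i$, and a Lipschitz function $\chi(y)$, not all zero. Almost everywhere
\[
\chi'=-\varphi,\quad\text{where }\varphi(y)=f(x(y),y),
\]
and $u=x'$ maximizes $\chi u+\nu\sqrt{1-u^2}$ on $[-1,1]$. If $\nu=1$, put $\chi=\sinh\psi$. Then $x'=\tanh\psi$, and we get \eqref{ham}.

Let $\nu=0$. The set $\{|x'|<1\}$ has positive measure. Almost everywhere on it $\chi=0$, hence $\varphi=0$, hence $\varphi'=b+cx'=0$. If $c=0$, then $f=0$ and $\chi\equiv0$, which is excluded. So $|b|<|c|$, and the line $\{f=0\}$ is timelike.

Almost everywhere $|\chi|'=-x'\varphi$. Therefore $\varphi^2/2+c|\chi|+b\chi$ is constant, and this constant is zero. Thus $\chi\ne0$ wherever $\varphi\ne0$, and each component of the curve outside the line $\{f=0\}$ is a lightlike segment. Such a segment cannot have both ends on a timelike line. So the curve is singular.
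\end{proof}

\subsection{Abnormal trajectories and the boundary of the attainable set}

\begin{lemma}\label{lem:sing}
\begin{itemize}
\item[$(1)$] A singular curve is the only curve in its class, and its trajectory ends on $\partial\A$.
\item[$(2)$] The trajectory of a regular normal extremal ends in $\intt\A$.
\item[$(3)$] $d>0$ on $\intt\A$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) After a motion the timelike segment lies on the line $x=0$, and the curve satisfies \eqref{low}. So it is the unique minimizer of $\int x^2dy$ among the curves with its ends.

(2) We have $\max|x'|<1$, so small Lipschitz perturbations $x+h$ are admissible. By regularity, the functionals $h\mapsto\int f_i(x(y),y)h\,dy$ are linearly independent on the functions $h$ vanishing at both ends. Varying also $x_1$ and $y_1$, we see that the endpoint mapping is a submersion.

(3) If $q\in\intt\A$, then $e^{-\eps X_2}(q)\in\A$ for a small $\eps>0$. Hence $d(q)\ge\eps$.
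\end{proof}

\subsection{Oscillating extremals}

We call a normal extremal \emph{oscillating} if it is not straight and $c>|b|$. Such extremals exist only if $x\in F$. For them put
\[
\kappa=(c^2-b^2)^{1/4},\qquad E=\kappa^{-2}\bigl(c\cosh\psi+b\sinh\psi+f^2/2\bigr).
\]
The quantity $E$ is a first integral. A motion preserving $F$ reduces $f$ to $\kappa^2x$. After the homothety with ratio $\kappa$ we get
\[
\dot x=\sinh\psi,\qquad\dot\psi=-x,\qquad\cosh\psi+x^2/2=E>1 .
\]
Let $\Gamma_E(t)=(x_E(t),y_E(t))$ be the solution with $\psi(0)=0$, $x(0)=A:=\sqrt{2(E-1)}$, $y(0)=0$. We usually omit the index $E$. The phase curve in the plane $(x,\psi)$ is an oval symmetric in both axes. Denote its least period by $2\theta$. Then $x$ is even, $\psi$ and $y$ are odd, and
\[
x(t+\theta)=-x(t),\qquad\psi(t+\theta)=-\psi(t),\qquad y(t+\theta)=y(t)+Y
\]
for some $Y>0$. The zeros of $x$ form the set $\theta/2+\theta\mathbb Z$.

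The function $w=-\sinh\psi/x$ satisfies $\dot w=\cosh\psi+w^2$. Since $\cosh^2\psi=1+w^2x^2$, it follows that
\begin{equation}\label{w}
\dot w=D(w):=\sqrt{1+2Ew^2+w^4},\qquad\dot w-\dot y=w^2 .
\end{equation}
Between consecutive zeros of $x$ the function $w$ runs over $\R$. Hence
\begin{equation}\label{thY}
\theta=\int_\R\frac{dw}{D(w)},\qquad Y=\int_\R\Bigl(1-\frac{w^2}{D(w)}\Bigr)dw .
\end{equation}
By \eqref{w}, the function $w-y$ is positive on $(0,\theta/2)$. It increases from $-\infty$ to $+\infty$ on $(\theta/2,3\theta/2)$, and equals $-Y$ at $t=\theta$. So its first positive zero $p$ belongs to $(\theta,3\theta/2)$. The numbers $p$ and $W=w(p)=y(p)$ are determined by
\begin{equation}\label{Wp}
\int_0^W\frac{w^2\,dw}{D(w)}=Y,\qquad p=\theta+\int_0^W\frac{dw}{D(w)} .
\end{equation}

Introduce the following functions of $E>1$:
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
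\begin{array}{c|c|c|c|c}
n&\bt_n&T_n&Z_n&\delta_n\\ \hline
1&\theta&Y&\frac13(EY-\theta)&A/Y\\
2&2\theta&2Y&\frac23(EY-\theta)&A/(2Y)\\
3&2p&2W&\frac23\bigl(WD(W)-W^3-p\bigr)&|x_E(p+\theta/2)|/W
\end{array}
\end{equation}
Put also $\ell_n=\bt_n/T_n$ and $\zeta_n=Z_n/T_n^3$. We denote by $\Gamma_{E,s}$ the restriction of $\Gamma_E$ to $[s-\bt_n/2,\,s+\bt_n/2]$.

\section{Optimality of extremal trajectories}\label{sec:opt}

\subsection{Non-oscillating extremals}

\begin{lemma}\label{lem:sub}
If an arc of a non-straight normal extremal is optimal, then each of its proper subarcs is the only optimal curve in its class.
\end{lemma}

\begin{proof}
Replace the subarc by an equivalent optimal curve. The resulting curve is optimal and contains a non-straight analytic arc. By Lemma~\ref{lem:pmp} it is a normal extremal. By analyticity it coincides with the original arc.
\end{proof}

\begin{proposition}\label{prop:nonosc}
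Any compact arc of a non-oscillating normal extremal is the only optimal curve in its class.
\end{proposition}

\begin{proof}
A timelike segment is the unique longest curve between its ends. So let the extremal be non-straight. Each compact arc can be prolonged, hence by Lemma~\ref{lem:sub} it suffices to prove optimality.

If $c\le0$, the functional $l+\int\Phi_f\,dy$ is concave on the functions $x(y)$ with given ends. Its Euler--Lagrange equation is \eqref{ham}, so the extremal maximizes it. The second term is constant on an equivalence class, and optimality follows. The case $0<c<|b|$ is reduced to $c=0$ by a hyperbolic rotation.

Let $c=|b|>0$. After a reflection, $f$ depends on $\alpha=y+x$ only. With $\beta=y-x$, along the extremal we have $\dot\alpha=e^\psi$ and $\dot\beta=e^{-\psi}$. So $e^\psi=\mu(\alpha)$, where $\mu$ is a polynomial with $\mu'=-f$, positive on $[\alpha_0,\alpha_1]$. Any curve with the same ends stays in the strip $\alpha_0\le\alpha\le\alpha_1$, and for it
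\[
l=\int\sqrt{\dot\alpha\dot\beta}\,dt\le\frac12\int\Bigl(\frac{d\alpha}{\mu(\alpha)}+\mu(\alpha)\,d\beta\Bigr).
\]
Equality holds on the extremal. The right-hand side is constant on the class, because $d(\mu\,d\beta)=-2f\,dx\wedge dy$.
\end{proof}

\subsection{Balanced curves and their symmetries}\label{subsec:bal}

In this and the next subsection, and in Propositions~\ref{prop:max} and~\ref{prop:ineq}, we assume $x\in F$. Then $F$ is determined by~$n$.

Let $\gamma$ be a nonconstant curve from $P$ to $Q$, with chord $C=Q-P$. Let $I_f=\oint\Phi_f\,dy$, where the contour is $\gamma$ followed by the segment from $Q$ to $P$. We define \emph{balanced} curves, and three numbers $T$, $Z$, $\delta$ for them, as follows:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c}
n&\gamma\text{ is balanced if}&T&Z&\delta\\ \hline
1&x_1=-x_0&y_1-y_0&\frac12\int x^2dy&|x_0|/T\\
2&x_1=x_0&y_1-y_0&\frac12\int(x-\bar x)^2dy&|x_0-\bar x|/T\\
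3&C\text{ is timelike},\ I_1=0&|C|&|V|-T^3/12&|\det(C,V)|/(|C|\,|V|)
\end{array}
\]
Here
\[
\bar x=\frac1T\int x\,dy,\qquad V=(I_y,I_x)+\frac{|C|^2}{12}\,C .
\]
If $I_1=0$, the moments $I_x$, $I_y$ are invariant under translations. The pair $(I_x,I_y)$ transforms as a vector under hyperbolic rotations, and these commute with the exchange of the two components. So $V$ transforms as a vector under motions.

In coordinates where $P=(0,-T/2)$ and $Q=(0,T/2)$, we have
\begin{equation}\label{V}
V=\Bigl(\int xy\,dy,\ \ \frac12\int x^2dy+\frac{T^3}{12}\Bigr).
\end{equation}
Since $|x|\le T/2-|y|$, the first component is at most $T^3/24$ in modulus. Thus $V$ is timelike and future directed.

Being balanced, and the values of $T$, $Z$, $\delta$, depend only on the class of a curve. So we apply these notions also to pairs $(q_0,q_1)$ with $q_1\in\A$. They are invariant under motions preserving~$F$. The numbers $Z/T^3$ and $\delta$ are also invariant under homotheties.

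We use two operations on balanced curves.

The \emph{flip} $\gamma^*$ is the reflection of $\gamma$ in the midpoint of its chord if $n=1,3$. If $n=2$, it is the graph of $x(y_0+y_1-y)$.

The \emph{shift} $\gamma_s$ is defined for a piecewise smooth curve $\gamma$ and small $s\ge0$. Put $P(s)=\gamma(s)$, $P(0)=P$, and solve the equation
\[
\dot Q(s)=\mathcal R\,\dot P(s),\qquad Q(0)=Q .
\]
Here $\mathcal R(v_x,v_y)=(-v_x,v_y)$ for $n=1$, and $\mathcal R$ is the identity for $n=2$. For $n=3$, it is the Lorentzian reflection that fixes the current chord $C(s)=Q(s)-P(s)$. The curve $\gamma_s$ follows $\gamma$ from $P(s)$ to $Q$, and then follows $Q(\cdot)$ up to $Q(s)$.

\begin{lemma}\label{lem:sym}
The flip $\gamma^*$ is equivalent to $\gamma$ and has the same length. The shift $\gamma_s$ is a balanced curve with the same $l$, $T$, $Z$ as $\gamma$. For $n=3$ it also has the same vector $V$.
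\end{lemma}

\begin{proof}
The flip clearly preserves length. The mapping $\mathcal R$ is an isometry preserving the future cone, so $\gamma_s$ is a curve of the same length as $\gamma$. The remaining claims are immediate for $n=1,2$.

Let $n=3$. In the coordinates of \eqref{V} the flip is $x(y)\mapsto-x(-y)$. It preserves $\int xy\,dy$, $\int x^2dy$ and the equality $\int x\,dy=0$.

Under the shift, the contour changes by the boundary of the region swept by the chord. So by Stokes' formula
\begin{equation}\label{dI}
\dot I_f=-\int_0^1f(P+\sigma C)\,\det(\dot P+\sigma\dot C,\,C)\,d\sigma .
\end{equation}
Fix $s$ and choose coordinates in which $P(s)=(0,-T/2)$, $Q(s)=(0,T/2)$. At this instant $\dot P=(-v,u)$, $\dot Q=(v,u)$ and $\dot C=(2v,0)$ for some $u,v$. Hence $|C|^2$ has zero derivative, and the determinant in \eqref{dI} equals $(2\sigma-1)vT$. We get
\[
\dot I_1=0,\qquad\dot I_x=0,\qquad\dot I_y=-vT^2/6 .
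\]
The first equality holds for each $s$, so $I_1\equiv0$. Therefore $V$ may be differentiated in the chosen coordinates, and $\dot V=(-vT^2/6,0)+\frac{T^2}{12}(2v,0)=0$.
\end{proof}

Suppose that a balanced arc of a normal extremal coincides with its flip. Then at its arclength midpoint $\dot\psi=0$ (if $n=1,3$) or $\psi=0$ (if $n=2$). By analyticity we obtain the following.

\begin{lemma}\label{lem:flip}
If the midpoints of a family of balanced arcs of a non-straight normal extremal fill an interval, then one of these arcs differs from its flip.
\end{lemma}

\subsection{Balanced arcs of oscillating extremals}

\begin{lemma}\label{lem:arcs}
\begin{itemize}
\item[$(1)$] Let $\tau>0$. If the arcs $\Gamma_E|_{[s-\tau/2,s+\tau/2]}$ are balanced for all $s$ in an interval, then $\tau\ge\bt_n(E)$.
\item[$(2)$] All the arcs $\Gamma_{E,s}$ are balanced, with $T=T_n(E)$ and $Z=Z_n(E)>0$. They have $\bar x=0$ if $n=2$, and $V=(0,|V|)$ if $n=3$.
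\end{itemize}
\end{lemma}

\begin{proof}
(1) By analyticity the arcs are balanced for all $s$. For $n=1$ we get $x(\tau)=-A$, so $\tau\ge\theta$. For $n=2$ we get $x(\tau)=A$, so $\tau\ge2\theta$.

Let $n=3$, and mark the ends of the arc by the indices $0$, $1$. Since $x\,dy=-d\sinh\psi$,
\begin{equation}\label{area}
I_1=\sinh\psi_0-\sinh\psi_1-\tfrac12(x_0+x_1)(y_1-y_0).
\end{equation}
For $s=0$ this equals $-2(\sinh\psi+xy)$ evaluated at $\tau/2$. This expression is nonzero if $x=0$, and equals $2x(w-y)$ otherwise. Hence $\tau/2\ge p$.

(2) For $n=1,2$ all the claims, except the value of $Z$, follow from $x(t+\theta)=-x(t)$. Let $n=3$. Differentiating \eqref{area} in $s$, we find
\[
2\dot I_1=(x_1-x_0)(\cosh\psi_0+\cosh\psi_1)-(y_1-y_0)(\sinh\psi_0+\sinh\psi_1)=\det(C,\dot P+\dot Q).
\]
The energy integral gives $(x_1^2-x_0^2)/2=\cosh\psi_0-\cosh\psi_1$. Therefore
\[
(x_0+x_1)\dot I_1=(\sinh\psi_0+\sinh\psi_1)\,I_1 .
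\]
At $s=0$ we have $I_1=0$ and $x_0+x_1=2x(p)\ne0$. So $I_1=0$ for small $s$, and then for all $s$.

Consequently $\dot P+\dot Q$ is parallel to $C$. Both $\dot P$ and $\dot Q$ are unit future directed vectors, so $\dot Q=\mathcal R\dot P$. Thus the arcs $\Gamma_{E,s}$ are shifts of one another, and by Lemma~\ref{lem:sym} they have the same $T$ and $V$. At $s=0$ the chord is $(0,2W)$ and $x$ is an even function of $y$. By \eqref{V} the first component of $V$ vanishes, and
\begin{equation}\label{Z3}
Z=\frac12\int(x-x(p))^2dy=\frac12\int x^2dy-x(p)^2W .
\end{equation}

It remains to compute $Z$. Integrate the identity
\[
\frac{d}{dt}(x\sinh\psi)=E\dot y-1-\frac32x^2\dot y .
\]
For $n=1,2$ this gives the values in \eqref{table} at once. For $n=3$ use \eqref{Z3} and $\sinh\psi(p)=-Wx(p)$. The result is $Z=\frac23(W\cosh\psi(p)-p)$, and $\cosh\psi(p)=D(W)-W^2$ by \eqref{w}.
\end{proof}

\begin{lemma}\label{lem:mono}
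We have $d\ell_n/dE<0$ and $d\zeta_n/dE>0$ for $E>1$.
\end{lemma}

\begin{proof}
The function $D(w)$ increases in $E$ and in $|w|$. Formulas \eqref{thY} give $d\theta/dE<0$ and $dY/dE>0$. Then \eqref{Wp} gives $dW/dE>0$. The first claim follows, since
\[
\ell_1=\ell_2=\frac\theta Y,\qquad\ell_3=\frac\theta W+\int_0^1\frac{d\sigma}{D(W\sigma)} .
\]

For $n=1,2$ take the arc $\Gamma_{E,s}$ that starts at $t=-\theta/2$, and for $n=3$ take $\Gamma_{E,0}$. Translate its initial point to the origin and contract it by the factor $T_n$. We get the graph of a function $\xi(y)$, $y\in[0,1]$, depending smoothly on $E$, with $\xi(0)=\xi(1)=0$ and
\[
\ell_n=\int_0^1\sqrt{1-\xi'^2}\,dy,\qquad\zeta_n=\frac12\int_0^1\xi^2dy,\qquad
\Bigl(\frac{\xi'}{\sqrt{1-\xi'^2}}\Bigr)'=-T_n^2\xi-a .
\]
Here $a$ does not depend on $y$. Moreover, $a=0$ for $n=1$, and $\int_0^1\xi\,dy=0$ for $n=2,3$. Integration by parts yields
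\[
\frac{d\ell_n}{dE}=-\int_0^1(T_n^2\xi+a)\,\frac{\partial\xi}{\partial E}\,dy=-T_n^2\,\frac{d\zeta_n}{dE}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $\gamma$ be a balanced curve with $T=T_n(E)$, $Z=Z_n(E)$. Consider the images of the arcs $\Gamma_{E,s}$, $s\in\R$, under motions preserving $F$. Exactly two of them are equivalent to $\gamma$ if $\delta<\delta_n(E)$, exactly one if $\delta=\delta_n(E)$, and none if $\delta>\delta_n(E)$.
\end{lemma}

\begin{proof}
Move $\gamma$ so that $\bar x=0$ if $n=2$, and $V=(0,|V|)$ if $n=3$. By Lemma~\ref{lem:arcs}(2), only translations of $\Gamma_{E,s}$ can then be equivalent to $\gamma$. For $n=1,2$ they must be translations along the $y$-axis. The translation is fixed by the initial point of $\gamma$.

Put $e=x_0$ for $n=1,2$, and $e=x_1-x_0$ for $n=3$. Then $|e|=\delta T$. An arc $\Gamma_{E,s}$ has a translate equivalent to $\gamma$ iff it has the same value of $e$. Indeed, for $n=3$ the numbers $e$, $T$ determine $C$, and a class is determined by $P$, $C$, $I_1$, $V$. The other two cases are clear. Values of $s$ that differ modulo $2\theta$ give different curves.

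Let $e(s)$ be the value of $e$ on $\Gamma_{E,s}$. We have $e(s+\theta)=-e(s)$. So it suffices to show that $e(s)$ has exactly two critical points modulo $2\theta$ and that $\max|e|=\delta_nT_n$. For $n=1,2$ this is clear.

For $n=3$ the equation $\dot e=0$ means $\psi(s+p)=\psi(s-p)$. It implies $x(s+p)=\pm x(s-p)$. The plus sign would make $2p$ a period, whereas $2\theta<2p<3\theta$. Since $(x,\psi)(\theta-t)=(-x,\psi)(t)$, the minus sign gives $s+p\equiv\theta-s+p\pmod{2\theta}$. Thus $s\equiv\theta/2\pmod\theta$. At these points $|e|=2|x(p+\theta/2)|=\delta_3T_3$.
\end{proof}

\subsection{Cut time}

\begin{proposition}\label{prop:max}
An arc of $\Gamma_E$ of length greater than $\bt_n(E)$ is not optimal.
\end{proposition}

\begin{proof}
It contains $\Gamma_{E,s}$ as a proper subarc for all $s$ in an interval. By Lemmas~\ref{lem:sym}--\ref{lem:arcs}, one of these subarcs is equivalent to a different curve of the same length. Now apply Lemma~\ref{lem:sub}.
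\end{proof}

The following sharp inequality is the key step.

\begin{proposition}\label{prop:ineq}
Let $E>1$. Any balanced curve with $Z=\zeta_n(E)T^3$ satisfies
\[
l\le\ell_n(E)\,T .
\]
Equality holds iff the curve is obtained from some $\Gamma_{E,s}$ by a homothety and a motion preserving $F$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the set of balanced curves with $T=1$, $Z=\zeta_n(E)$. It contains the rescaled arcs $\Gamma_{E,s}$, of length $\ell_n(E)>0$. By a motion preserving $F$, any curve in $\mathcal K$ becomes the graph of a function on $[0,1]$ that has a zero (for $n=2,3$, zeros at both ends). Such graphs form a compact family, so $\mathcal K$ contains a longest curve. We have to show that any longest curve $\gamma\in\mathcal K$ is of the stated form.

The set $\mathcal K$ is a union of equivalence classes, so its longest curves are optimal. By Lemma~\ref{lem:pmp}, $\gamma$ is normal or singular, and its shifts are defined. By Lemma~\ref{lem:sym} they are longest in $\mathcal K$ too. Hence each $\gamma_s$ is optimal, and is normal or singular.

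\medskip
a) \emph{The curve $\gamma$ is not straight.} A balanced timelike segment has $Z=0$, unless $n=1$ and $x_0\ne0$. In the latter case $\gamma_s$ has a corner between two timelike segments, so it is neither normal nor singular.

\medskip
b) \emph{The curve $\gamma$ is not singular.} Suppose it is. By a), it has at least one lightlike segment. We claim that it has two, which are parallel for $n=1,3$ and non-parallel for $n=2$. For $n=1$ this holds because the timelike segment lies on $\{x=0\}$ and $x_1=-x_0$. For $n=2$ it holds because this segment is parallel to the $y$-axis and $x_1=x_0$. For $n=3$, in every other configuration the function $x(y)$ is convex or concave and not affine, so that $I_1\ne0$.

The mapping $\mathcal R$ exchanges the two lightlike directions if $n=1,3$, and preserves them if $n=2$. So in each case $Q(s)$ moves along a lightlike line that is not parallel to the last segment of $\gamma$. Then $\gamma_s$ has a corner between two lightlike segments, a contradiction.

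\medskip
c) Thus $\gamma$ is a non-straight normal extremal. Each $\gamma_s$ shares an arc with $\gamma$, so it is a normal extremal with the same $f$. Hence the $\gamma_s$ are balanced arcs of one extremal, all of length $l(\gamma)$, and their midpoints fill an interval. By Lemmas~\ref{lem:sym} and~\ref{lem:flip}, one of them is not the only optimal curve in its class. By Proposition~\ref{prop:nonosc} the extremal is oscillating. Let $\kappa$ and $\widetilde E$ be its parameters.

Lemma~\ref{lem:arcs}(1) gives $\kappa\, l(\gamma)\ge\bt_n(\widetilde E)$, and Proposition~\ref{prop:max} gives the opposite inequality. So $\gamma$ is obtained from an arc $\Gamma_{\widetilde E,s}$ by a homothety and a motion preserving $F$. Then $\zeta_n(\widetilde E)=\zeta_n(E)$, and $\widetilde E=E$ by Lemma~\ref{lem:mono}.
\end{proof}

Now let $F$ be any of the seven spaces. For $\lambda=(\psi_0,f)\in\R\times F$, let $\Exp(\lambda,t)$ be the trajectory from $q_0$ given by \eqref{ham} with $\psi(0)=\psi_0$. It is defined on a maximal interval $[0,t_{\max}(\lambda))$, where $t_{\max}(\lambda)\le+\infty$. The cut time $\tcut(\lambda)$ is the supremum of those $t<t_{\max}(\lambda)$ for which it is optimal on $[0,t]$.

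\begin{theorem}\label{th:cut}
Let $F$ be any of the seven spaces and $q_0\in M$. If the extremal $\Exp(\lambda,\cdot)$ is not oscillating, then $\tcut(\lambda)=t_{\max}(\lambda)$. If it is oscillating, then
\[
\tcut(\lambda)=\frac{\bt_n(E)}{\kappa},\qquad\bt_1=\theta,\quad\bt_2=2\theta,\quad\bt_3=2p\in(2\theta,3\theta),
\]
and the extremal is optimal on the closed segment $[0,\tcut(\lambda)]$.
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:nonosc}. A curve equivalent to $\Gamma_{E,s}$ is balanced and has the same $T$, $Z$. So $\Gamma_{E,s}$ is optimal by Proposition~\ref{prop:ineq}. Longer arcs are not optimal by Proposition~\ref{prop:max}.
\end{proof}

\section{Optimal synthesis}\label{sec:synth}

\subsection{Exponential mapping}

The \emph{cut locus} $\Cut$ is the set of points $\Exp(\lambda,\tcut(\lambda))$ for all oscillating extremals. By Lemma~\ref{lem:sing}(2) it lies in $\intt\A$. Put
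\[
N=\{(\lambda,t)\mid\Exp(\lambda,\cdot)\text{ is regular},\ 0<t<\tcut(\lambda)\}.
\]

\begin{theorem}\label{th:exp}
The set $N$ is open, and $\Exp\colon N\to\intt\A\setminus\Cut$ is a real-analytic diffeomorphism. For $(\lambda,t)\in N$, the extremal $\Exp(\lambda,\cdot)$ is the only optimal trajectory to $\Exp(\lambda,t)$.
\end{theorem}

\begin{proof}
The last claim follows from Proposition~\ref{prop:nonosc}, Theorem~\ref{th:cut} and Lemma~\ref{lem:sub}.

\medskip
a) \emph{Bijectivity.} A regular arc determines $(\lambda,t)$. So uniqueness shows that $\Exp|_N$ is injective and that its image avoids $\Cut$. The image lies in $\intt\A$ by Lemma~\ref{lem:sing}(2). Conversely, by Lemmas~\ref{lem:exist}--\ref{lem:sing}, a point of $\intt\A$ is the end of an optimal regular normal arc. Either this arc belongs to $N$, or the point belongs to $\Cut$.

\medskip
b) \emph{Openness.} The regular arcs with $0<t<t_{\max}(\lambda)$ form an open set. We show that the oscillating arcs with $\kappa t\ge\bt_n(E)$ form a closed subset of it. Let a sequence of them, with functions $f_k=a_k+b_ky+c_kx$, converge to a regular arc with function $f$.

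Each arc of the sequence contains a half-period. So it meets the line $\{f_k=0\}$ and has a tangent parallel to this line. Hence, along a subsequence, $f_k/c_k\to g\in F$, where the line $\{g=0\}$ meets the limit arc and is parallel to one of its tangents. In particular, this line is timelike. If the limit arc were straight, it would lie on this line, contrary to regularity. Therefore $f=(\lim c_k)\,g\ne0$, and the limit arc is oscillating. The inequality $\kappa t\ge\bt_n(E)$ then passes to the limit.

\medskip
c) \emph{Nondegeneracy.} This is the classical argument of Jacobi. Take an arc from $N$, and use $y\in[y_0,y_1]$ as time. We have to show that the mapping $(\psi_0,f)\mapsto(x,z^1,\dots,z^n)|_{y=y_1}$ is nondegenerate. A vector $(\widehat\psi_0,\widehat f)$ in the kernel of its differential gives a variation $h(y)$ of $x(y)$ such that
\begin{gather}
(h'\cosh^3\psi)'+ch=-\widehat f(x(y),y),\label{jac}\\
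h=0\text{ at both ends},\qquad\int g(x(y),y)\,h\,dy=0\quad\text{for all }g\in F.\label{tang}
\end{gather}
Hence $J(h):=\int(h'^2\cosh^3\psi-ch^2)\,dy=0$.

The extremal remains optimal on a longer interval $[y_0,y_2]$. The constraints are regular there, as in Lemma~\ref{lem:sing}(2), and $-J$ is the second variation of $l+\int\Phi_f\,dy$. So $J\ge0$ on the space of Lipschitz functions on $[y_0,y_2]$ that satisfy \eqref{tang}. The extension of $h$ by zero minimizes $J$ on this space. It therefore solves an equation of the form \eqref{jac} on all of $[y_0,y_2]$, and is analytic. Thus $h\equiv0$. This gives $\widehat\psi_0=0$ and, by regularity, $\widehat f=0$.
\end{proof}

\subsection{Optimal trajectories and distance}

Recall that $T$, $Z$, $\delta$ are the functions of $(q_0,q_1)$ from Subsec.~\ref{subsec:bal}. The functions $\ell_n$, $\zeta_n$, $\delta_n$ are given by \eqref{thY}--\eqref{table}.

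\begin{theorem}\label{th:synth}
Consider problem \eqref{p1}, \eqref{p2} for any of the seven spaces $F$, any $q_0\in M$ and any $q_1\in\A$.
\begin{itemize}
\item[$(1)$] If $q_1\in\intt\A\setminus\Cut$, the optimal trajectory is unique. It is $\Exp(\lambda,t)$, $t\in[0,t_1]$, with $(\lambda,t_1)=(\Exp|_N)^{-1}(q_1)$. The distance $d$ is real-analytic on $\intt\A\setminus\Cut$.
\item[$(2)$] If $x\notin F$, then $\Cut=\emptyset$. If $x\in F$, then $q_1\in\Cut$ iff the pair $(q_0,q_1)$ is balanced and
\[
Z=\zeta_n(E)\,T^3,\qquad\delta\le\delta_n(E)
\]
for some $E>1$. This $E$ is unique, and $d(q_1)=\ell_n(E)T$. There are exactly two optimal trajectories if $\delta<\delta_n(E)$, and exactly one if $\delta=\delta_n(E)$. They are oscillating extremals with parameters $E$ and $\kappa=T_n(E)/T$.
\item[$(3)$] We have $q_1\in\partial\A$ and $d(q_1)>0$ iff $q_1$ is reached along a singular curve. This curve then gives the only trajectory from $q_0$ to $q_1$.
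\item[$(4)$] At all other points of $\partial\A$, every trajectory to $q_1$ has zero length and is optimal.
\item[$(5)$] For $n=1$, the trajectories to the points of $\partial\A$ are those of Proposition~\ref{prop:att}. Such a trajectory is unique, except in the following two cases, where $y_1-y_0>|x_1-x_0|$ and $z_1-z_0=z_+$:
\begin{itemize}
\item $F=\spann(x)$ and $x_1=-x_0$: there are two trajectories;
\item $F=\spann(x+y)$ and $x_1+y_1=-(x_0+y_0)$: there is a one-parameter family.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Item (1) follows from Theorem~\ref{th:exp}, since $d(q_1)=t_1$.

(2) If $x\notin F$, there are no oscillating extremals. Let $x\in F$. The description of $\Cut$ follows from Theorem~\ref{th:cut} and Lemmas~\ref{lem:arcs}(2) and~\ref{lem:count}. The value $E$ is unique by Lemma~\ref{lem:mono}. At a point of $\Cut$ the bound of Proposition~\ref{prop:ineq} is attained. So every optimal curve realizes equality in that proposition, and such curves are counted in Lemma~\ref{lem:count}.

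Items (3) and (4) follow from Lemmas~\ref{lem:exist}--\ref{lem:sing}.

(5) The functions $z_\pm$ are continuous, and they coincide when $y_1-y_0=|x_1-x_0|$. So $\partial\A$ consists of the points of $\A$ with $z_1-z_0=z_\pm$. The description in Proposition~\ref{prop:att} leaves a choice only in the two listed cases. In the first case both signs $\sigma$ are allowed. In the second case the increment of $\beta$ is divided arbitrarily between $\alpha=\alpha_0$ and $\alpha=\alpha_1$.
\end{proof}

For the first structure of \cite{S}, item (2) takes the following form.

\begin{corollary}\label{cor:mart}
Let $F=\spann(x)$, $q_0=(x_0,0,0)$. If $x_0=0$, then $\Cut=\{x=0,\ 0<z<y^3/24\}$. If $x_0\ne0$, then
\[
\Cut=\Bigl\{x=-x_0,\quad y>2|x_0|,\quad y^3\,\zeta_1\bigl(\delta_1^{-1}(|x_0|/y)\bigr)\le z<y^3/24\Bigr\}.
\]
\end{corollary}

\begin{proof}
Put $x=A\sigma$ on a half-period where $\psi>0$. Then $\cosh\psi=1+(E-1)(1-\sigma^2)$ and
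\[
Y=A\int_{-1}^1\coth\psi\,d\sigma,\qquad Z_1=\frac{A^3}2\int_{-1}^1\sigma^2\coth\psi\,d\sigma .
\]
As $E$ runs over $(1,+\infty)$, the function $\coth\psi$ decreases from $+\infty$ to $1$. So $\delta_1$ increases from $0$ to $1/2$, and $\zeta_1\to1/24$ as $E\to+\infty$. Moreover, $\zeta_1\le\delta_1^2/2\to0$ as $E\to1$. It remains to use Lemma~\ref{lem:mono} and Theorem~\ref{th:synth}(2).
\end{proof}

For $q_0=0$ and $F=\spann(x)$ or $F=\spann(y)$ we recover the two syntheses of \cite{S}.

\section{Sub-Lorentzian spheres}\label{sec:sphere}

Let $S(r)=\{q\in M\mid d(q)=r\}$, $r>0$. We say that $S(r)$ is subanalytic at a point if its intersection with some closed ball centered there is subanalytic. The set of such points is open.

We use the \L ojasiewicz inequality \cite[Theorem~6.4]{BM}. It states that if $g_1$, $g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_1|\ge K|g_2|^m$ for some $K,m>0$.

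\begin{theorem}\label{th:sphere}
Let $x\in F$, $q_0\in M$, $r>0$. Let $q_*$ be reached from $q_0$ along a singular curve of length $r$ whose ends do not lie strictly on the same side of the line of its timelike segment. Then $S(r)$ is not subanalytic at $q_*$.

In particular, if $x\in F$, then no sphere of positive radius is subanalytic. If $F=\spann(x)$ and $q_0=0$, then $S(r)$ is not subanalytic at any point of $S(r)\cap\partial\A$.
\end{theorem}

\begin{proof}
After a motion and a reflection, both preserving $F$, the line is $\{x=0\}$, and $y_0=0$, $x_0\le0\le x_1$. We may assume $x_0<x_1$. The case $x_0=x_1=0$ then follows by letting $x_1\to0$, since the set of non-subanalytic points is closed.

The integral $z=\frac12\int x^2dy$ along a trajectory from $q_0$ is a polynomial function of its endpoint~$q$. For $\eps\in(0,1]$ put
\[
\rho(x)=1+\frac{x^2}{2\eps^2},\qquad G(q,\eps)=y+\frac z{\eps^2}-r-\int_{x_0}^{x_1}\sqrt{\rho^2-1}\,dx .
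\]
The function
\[
\eps^2G=\eps^2(y-r)+z-\frac43\sum_{i=0}^1\Bigl((\eps^2+x_i^2/4)^{3/2}-\eps^3\Bigr)
\]
is continuous and semialgebraic for $\eps\in[0,1]$.

Suppose that $S(r)\cap B$ is subanalytic, where $B$ is a closed ball centered at $q_*$. Then the closure $\Sigma$ of $S(r)\cap B\cap\{x=x_1\}$ is compact and subanalytic.

\medskip
a) \emph{Lower bound for $G$.} By Lemma~\ref{lem:exist}, each $q\in\Sigma$ is reached along a curve of length at least $r$. The Cauchy--Schwarz inequality gives
\[
\sqrt{1-x'^2}+x'\sqrt{\rho^2-1}\le\rho .
\]
Integrating, we get $G(q,\eps)\ge0$. Equality would require $x'=\sqrt{\rho^2-1}/\rho$ almost everywhere, and hence $|x'|\le|x|/\eps$. Since $x(y)$ has a zero, this would force $x\equiv0$, contrary to $x_0<x_1$. So $G>0$ on $\Sigma\times(0,1]$. Apply the \L ojasiewicz inequality to $\eps^2G$ and $\eps$ on $\Sigma\times[0,1]$. We obtain $K,m>0$ such that
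\begin{equation}\label{loj}
G(q,\eps)\ge K\eps^m,\qquad q\in\Sigma,\quad0<\eps\le1 .
\end{equation}

b) \emph{A family of points of $\Sigma$.} For $\eta>0$ consider the curve from $(x_0,0)$ to the line $\{x=x_1\}$ along which $\psi>0$ and $\cosh\psi=\rho(x)+\eta$. It is a normal extremal with $f=-x/\eps^2$, so it is optimal by Proposition~\ref{prop:nonosc}. Its length $\int_{x_0}^{x_1}dx/\sinh\psi$ decreases from $+\infty$ to $0$ as $\eta$ grows. Choose $\eta=\eta(\eps)$ so that the length is $r$, and denote the endpoint by $q_\eps\in S(r)$.

As $\eps\to0$, the slope $\tanh\psi$ tends to $1$ uniformly outside any neighbourhood of $x=0$. Moreover,
\[
y(q_\eps)-r=\int_{x_0}^{x_1}\tanh(\psi/2)\,dx\to x_1-x_0 .
\]
So these monotone curves converge uniformly to the given singular curve. Thus $q_\eps\to q_*$, and $q_\eps\in\Sigma$ for small $\eps$.

\medskip
c) \emph{Upper bound for $G$.} We have $\sinh^2\psi\ge2(\cosh\psi-1)=2\eta+x^2/\eps^2$. Hence
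\[
r\le2\eps\arsinh\frac{x_1-x_0}{\eps\sqrt{2\eta}},\qquad\text{that is,}\qquad\sqrt{2\eta}\le\frac{x_1-x_0}{\eps\sinh(r/(2\eps))} .
\]
Integration of the identity $1=\dot y\cosh\psi-\dot x\sinh\psi$ gives $r=(1+\eta)y+z/\eps^2-\int\sinh\psi\,dx$ at $q_\eps$. Therefore
\begin{align*}
G(q_\eps,\eps)&=-\eta y+\int_{x_0}^{x_1}\Bigl(\sqrt{(\rho+\eta)^2-1}-\sqrt{\rho^2-1}\Bigr)dx\\
&\le\int_{x_0}^{x_1}\sqrt{2\rho\eta+\eta^2}\,dx=O\bigl(\eps^{-2}e^{-r/(2\eps)}\bigr).
\end{align*}
This contradicts \eqref{loj} and proves the first claim.

\medskip
Singular curves of the required kind exist for all $q_0$ and $r$: go along a lightlike segment to the line $\{x=0\}$, then follow this line. If $F=\spann(x)$ and $q_0=0$, then every singular curve is of this kind, and the last claim follows from Theorem~\ref{th:synth}(3).
\end{proof}

\section{Conclusion}\label{sec:concl}

The seven flat problems fall into two groups.
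\begin{itemize}
\item Four of them have no timelike abnormal trajectories ($x\notin F$). Here the cut locus is empty for every initial point, and the distance is real-analytic in the whole interior of the attainable set.
\item In the other three ($x\in F$), oscillating extremals lose optimality at a time that does not depend on their initial phase. A point of the cut locus is reached by one or two optimal trajectories, and spheres of positive radius are not subanalytic.
\end{itemize}

Two features of the Martinet problems are not visible in the cases treated in \cite{S}. When the initial point of the first structure leaves the Martinet plane, the cut locus moves to the opposite plane $x=-x_0$ and acquires an edge along which the optimal trajectory is unique. For the structure with lightlike abnormal direction, some boundary points are reached by a continuum of optimal trajectories.

For the Engel and Cartan structures we have not listed the lightlike trajectories that end at zero distance from the initial point. For these structures the interior of the attainable set is described only parametrically, as $\Exp(N)\cup\Cut$.

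\end{document}
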